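# Causal Bandits for Linear Structural Equation Models from Rewards Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal bandit algorithms for linear structural equation models (SEMs) handle the $2^N$ combinations of $N$ soft interventions by observing the nodes and regressing each one on its parents. This paper shows that polynomial regret requires neither these observations nor the graph. The learner sees one noisy reward per round. The SEM may have any number of nodes, any degree and depth, and arbitrary confounding. Beyond boundedness, the only assumption is that the effect of an intervention on its own target is never more than $C$ times its effect when applied alone. It is proved that $\tilde{\mathcal O}(\mathrm{poly}(N,C)/\alpha^2)$ adaptive experiments then determine all $2^N$ mean rewards to accuracy $\alpha$, which gives regret $\tilde{\mathcal O}(\mathrm{poly}(N,C)\,T^{2/3})$. A lower bound of $\Omega(\min\{T,(CT)^{2/3},\sqrt{2^NT}\})$ shows that the assumption cannot be dropped and that the exponent $2/3$ cannot be lowered, even for a known graph. When a causal order is known, this bound is attained up to a factor $\tilde{\mathcal O}(N^{7/3})$. When the effects on the targets are also stable in sign and size, a polynomial-time algorithm attains $\sqrt T$ regret.

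## 1 Introduction

In a causal bandit, the arms are interventions on a causal system and the reward is one of its variables (Lattimore et al., 2016). The standard advantage over an ordinary multi-armed bandit is side information. Each experiment reveals the other variables, and the graph tells the learner how to reuse them for other arms.

Varıcı et al. (2023) developed this idea for linear SEMs in which each of $N$ nodes can be switched to a second linear mechanism. With the graph known and all nodes observed, they obtain regret $\tilde{\mathcal O}(d^{L+1/2}\sqrt{NT})$ over $T$ rounds, where $d$ is the in-degree and $L$ is the depth. Their baseline is the classical UCB algorithm, which has no graph, sees only rewards, and pays for all $2^N$ arms. We show that the information available to this baseline already suffices for regret polynomial in $N$.

**Literature review.** Yan et al. (2024) extend the known-graph results to general mechanisms. Yan and Tajer (2024) treat an unknown graph, with leading regret term $\tilde{\mathcal O}((cd)^{L-1/2}\sqrt T)$ for a constant $c>1$. They observe every node, assume independent noises, and require single interventions to shift the means of all descendants. Yan et al. (2025) let the causal variables be latent, but recover them from a high-dimensional linear image. Methods that use only the outcome assume that it has a special form, such as additivity (Malek et al., 2023) or Fourier sparsity (Agarwal et al., 2023). The reward of a linear SEM under soft interventions has neither form in general. To our knowledge, no regret bound polynomial in $N$ was known for it under reward-only feedback, even with a known graph.

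The closest mathematical work is in algebraic learning. Our mean reward is computed by a read-once algebraic branching program, and also by a read-once determinant. Such programs are learnable when the variable order is known (Beimel et al., 2000), and Aravind et al. (2026) give an efficient algorithm for read-once determinants. These results use exact evaluations. Section 6 shows that with noisy evaluations the unrestricted problem needs exponentially many samples.

**Motivation for reward-only feedback.** Acting on a system is often easier than measuring its interior. One can combine drugs and record growth without measuring the affected proteins. One can also switch the components of a pipeline and record only the revenue. In such cases even the list of variables may be unknown.

**Contributions.** We address the following question: **Can a learner that knows no graph, and observes nothing but the reward, avoid paying for all $2^N$ interventions?** The answer is yes, provided that no intervention is nearly inert on its own target when applied alone. The constant $C$ of Assumption 2 quantifies this condition.

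| Learner knows | Condition | Regret | Result |
|---|---|---|---|
| nothing about the graph | Assumption 2 | $\tilde{\mathcal O}(C^2N^{34/3}T^{2/3})$ | Theorem 2 |
| a causal order | Assumption 2 | $\tilde{\mathcal O}(N^{7/3}(CT)^{2/3})$ | Theorem 3 |
| nothing about the graph | Assumption 3 | $\tilde{\mathcal O}(C^{3/2}N^2\sqrt T)$ in polynomial time | Theorem 4 |
| the graph | Assumption 2 | $\ge\frac1{16}\min\{T,(CT)^{2/3},\sqrt{2^NT}\}$ | Theorem 5 |

Theorem 2 is the main result. Its powers of $N$ and $C$ are not claimed to be tight. We normalize the reward to unit scale, so the absence of $d$ and $L$ does not conflict with the lower bound of Varıcı et al., whose instances have rewards that grow exponentially with $L$.

**Key technical challenges.** No regression is available, and the rewards need not identify the causal order. Two candidate models must therefore be compared in two different orders, without letting errors multiply along paths. We prove that every function on the arms has a *certificate* of polynomial size: any admissible model that matches the function on those arms matches it on all arms.

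Passing from certificates to a learner by halving is due to Hegedűs (1995) and Hellerstein et al. (1996). Testing the linear relations of one branching program on another follows Gurjar et al. (2017). The new ingredient is the noise-tolerant certificate theorem.

**Organization.** Section 2 gives the model, and Section 3 develops the structure of the reward. Section 4 proves the main result. Section 5 treats known orders and stable effects, and Section 6 gives lower bounds. Two lemmas and the lower bound are proved in the appendices.

## 2 Problem Setup

**Notations.** An *arm* is a set $a\subseteq[N]$, where $N\ge2$, and $a_i\in\{0,1\}$ indicates whether $i\in a$. We omit the braces around singletons. For a function $h$ on arms, define
$$\partial_ih(a)\triangleq h(a\cup i)-h(a\setminus i),\qquad \partial_Q\triangleq\prod_{i\in Q}\partial_i,\qquad \|h\|_\infty\triangleq\max_a|h(a)| .$$
The norm $\|\cdot\|$ is Euclidean, and $z\wedge z'\triangleq z_1z_2'-z_2z_1'$ for $z,z'\in\mathbb R^2$. The notation $\tilde{\mathcal O}$ hides absolute constants and polylogarithmic factors.

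**Graphical model.** The system is an unknown finite directed acyclic graph $\mathcal G$. Its variables satisfy $X=\mathbf B^\top X+\nu+\epsilon$, where column $[\mathbf B]_i$ is supported on the parents of $i$. The noise $\epsilon$ has mean zero and is drawn afresh in each round. Its coordinates may be arbitrarily dependent, and its law may depend on the arm. The reward is $Y\triangleq X_\rho$ for some node $\rho$.

**Soft intervention model.** Among the nodes are $N$ *targets*, labeled by $[N]$ in an arbitrary order. Arm $a$ replaces $([\mathbf B]_i,\nu_i)$ by $([\mathbf B^*]_i,\nu_i^*)$ for every $i\in a$, where $[\mathbf B^*]_i$ is also supported on the parents of $i$. All parameters are unknown. Let $x(a)\triangleq\mathbb E_a[X]$ and $\mu(a)\triangleq\mathbb E_a[Y]$. The *own effect* of intervention $i$ in context $a$ is
$$\delta_i(a)\triangleq\partial_ix_i(a)=\langle[\mathbf B^*]_i-[\mathbf B]_i,\,x(a)\rangle+\nu_i^*-\nu_i. \tag{1}$$

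**Assumption 1 (Boundedness).** For every arm, $|\mu(a)|\le1$ and $Y-\mu(a)$ is 1-sub-Gaussian.

**Assumption 2 (Relevance).** For a known $C\ge1$, we have $|\delta_i(a)|\le C|\delta_i(\emptyset)|$ for all $i$ and $a$.

Own effects may vanish or change sign in other contexts. An intervention applied alone need not affect the reward. For example, take $X_0=0$, $X_i=a_i(X_{i-1}+1)$ and $Y=X_N/N$. Then $C=N$, yet intervention 1 affects $Y$ only when all the others are applied.

If all node means lie in $[-m,m]$ and $|\delta_i(\emptyset)|\ge\eta$ for all $i$, we can take $C=2m/\eta$. This is typical under a continuous prior. Suppose the means lie in $[-m,m]$ almost surely, and each $\nu_i^*$ has conditional density at most $D$ given the other parameters. By (1), $\mathbb P(|\delta_i(\emptyset)|<\eta)\le2D\eta$. So Assumption 2 holds with $C=4mDN/\beta$ with prior probability at least $1-\beta$.

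**Causal bandit model.** In round $n$, the learner selects $a(n)$ and observes only $Y$. Its regret is
$$R(T)\triangleq\sum_{n=1}^T\Big(\max_a\mu(a)-\mu(a(n))\Big).$$
To *measure* an arm to accuracy $\zeta$ is to average $\lceil2\zeta^{-2}\log(2J/\beta)\rceil$ fresh pulls, where $J$ is a fixed bound on the number of measurements. With probability at least $1-\beta$, every measurement is within $\zeta$ of the true mean.

## 3 Causal Bandits Methodology

**Reward modeling.** A *path model* consists of a linear order $\prec$ on $\{0\}\cup[N]\cup\{\infty\}$, with $0$ first and $\infty$ last, and real weights $M_{uv}$ for $u\prec v$. We require $M_{0v}=1$ for all $v\in[N]$.

Let $G_{uv}(a)$ be the sum, over increasing paths from $u$ to $v$ whose interior vertices lie in $a$, of the product of the edge weights. The model computes $f\triangleq G_{0\infty}$, and we refer to the model by $f$. Let $\mathcal F_C$ be the class of path models with $\|f\|_\infty\le1$ and $\|G_{0v}\|_\infty\le C$ for all $v\in[N]$. We write $a_{\prec k}$ and $a_{\succ k}$ for the parts of $a$ before and after $k$.

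**Lemma 1.** *Under Assumptions 1 and 2, $\mu$ is computed by a model in $\mathcal F_C$. Any topological order of $\mathcal G$, restricted to the targets, can serve as its order.*

*Proof.* Let $\mathbf 1_i$ be the $i$-th basis vector and $\pi_i\triangleq(I-\mathbf B^\top)^{-1}\mathbf 1_i$. By (1), $x(a)=\mathbf B^\top x(a)+\nu+\sum_{i\in a}\delta_i(a)\mathbf 1_i$. Hence
$$x(a)=x(\emptyset)+\sum_{i\in a}\delta_i(a)\pi_i .$$
Define
$$r_k(a)\triangleq\frac{\delta_k(a)}{\delta_k(\emptyset)},\qquad M_{jk}\triangleq\frac{\delta_j(\emptyset)\,\langle[\mathbf B^*]_k-[\mathbf B]_k,\pi_j\rangle}{\delta_k(\emptyset)} .$$
If $\delta_k(\emptyset)=0$, then $\delta_k\equiv0$, and we instead set $r_k\equiv1$ and $M_{jk}=0$. In both cases $M_{jk}$ vanishes unless $j$ is a proper ancestor of $k$. With $M_{0\infty}\triangleq\mu(\emptyset)$ and $M_{j\infty}\triangleq\delta_j(\emptyset)[\pi_j]_\rho$, we obtain
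$$r_k(a)=1+\sum_{j\in a_{\prec k}}r_j(a)M_{jk},\qquad \mu(a)=M_{0\infty}+\sum_{j\in a}r_j(a)M_{j\infty}. \tag{2}$$
Splitting a path at its last edge gives the same recursions for $G_{0k}$ and $G_{0\infty}$. Thus $G_{0k}=r_k$ and $G_{0\infty}=\mu$. The required bounds are the two assumptions. ∎

**Lemma 2.** *Every $f\in\mathcal F_C$ has the following properties.*

*(a) $G_{uv}(a)$ depends only on the elements of $a$ strictly between $u$ and $v$, and $\partial_zG_{uv}=G_{uz}G_{zv}$ for $u\prec z\prec v$. Hence $\partial_Qf=G_{0q_1}G_{q_1q_2}\cdots G_{q_l\infty}$ for $Q=\{q_1\prec\dots\prec q_l\}$.*

*(b) $G_{uv}(a)-G_{uv}(b)=\sum_{u\prec z\prec v}(a_z-b_z)\,G_{uz}(a)\,G_{zv}(b)$.*

*(c) For $j\prec k$ in $[N]$, we have $|G_{0j}(a)M_{jk}|\le2C$, $|G_{jk}(a)|\le2C$ and $|G_{j\infty}(a)|\le2$.*

*Proof.* For (a), split at $z$ the paths that visit $z$. For (b), turn $b$ into $a$ one coordinate at a time in increasing order, and apply (a). For (c), note that $G_{0j}(a)M_{jk}=\partial_jG_{0k}(a_{\prec j})$ and $G_{jv}(a)=\partial_jG_{0v}(a_{\succ j})$. ∎

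**Testing a model.** Let $\{j\}$, $Q$ and $t$ be disjoint, with $1\le|Q|\le3$. Define the *probe*
$$\Psi^h_{j,Q}(t)\triangleq\big(\partial_Qh(t),\ \partial_Qh(t\cup j)\big)\in\mathbb R^2 .$$
It depends linearly on the values of $h$ on its *cell* $\{t\cup D:D\subseteq Q\cup j\}$, which has at most 16 arms. Its norm satisfies
$$\|\Psi^h_{j,Q}(t)\|\le2^{|Q|}\sqrt2\,\max_{\rm cell}|h|\le12\max_{\rm cell}|h|. \tag{3}$$
Suppose that $j\prec k$ in a model $f$, and that all elements of $s$ follow $k$. Lemma 2(a) gives
$$\Psi^f_{j,k}(s)=G_{k\infty}(s)\,(1,\,1+M_{jk}). \tag{4}$$
Let $e_{jk}$ be the unit vector along $(1,1+M_{jk})$. The model thus predicts one direction for all these probes. The next lemma shows that a large error forces one such prediction to fail.

**Lemma 3.** *Let $f\in\mathcal F_C$ and $\xi>0$. Let $g$ be any function with $|g-f|\le\xi$ on the arms of size at most one. If $\Delta\triangleq|g(a)-f(a)|\ge6CN\xi$, then there are $j\prec k$ in $a$ with*
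$$|e_{jk}\wedge\Psi^g_{j,k}(a_{\succ k})|\ge\frac{\Delta}{4CN^2}.$$

*Proof.* Put $h=g-f$ and $r_j=G_{0j}(a)$. For $s\subseteq a$, let
$$\Phi(s)\triangleq h(s)+\sum_{j\in a\setminus s}r_j\,\partial_jh(s).$$
Then $|\Phi(a)|=\Delta$ and $|\Phi(\emptyset)|\le3CN\xi\le\Delta/2$. For $k\in a$ and $s=a_{\succ k}$, the first recursion in (2) gives
$$\begin{aligned}\Phi(s\cup k)-\Phi(s)&=(1-r_k)\,\partial_kh(s)+\sum_{j\in a_{\prec k}}r_j\,\partial_j\partial_kh(s)\\&=\sum_{j\in a_{\prec k}}r_j\,(1,1+M_{jk})\wedge\Psi^h_{j,k}(s).\end{aligned}$$
By (4), we may replace $h$ by $g$ in the last sum. By Lemma 2(c), $\|r_j(1,1+M_{jk})\|\le4C$. Summing over $k\in a$ expresses $\Phi(a)-\Phi(\emptyset)$ as a sum of at most $N^2/2$ such terms, which proves the claim. ∎

## 4 LinSEM-Halving Algorithm

Fix $\xi\in(0,1)$ and put
$$\Lambda\triangleq2^{31}C^3N^{12},\qquad K\triangleq18N^8\lceil\log_2(1/\xi)\rceil .$$
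Let $g:2^{[N]}\to[-1,1]$ be arbitrary. A model $f$ *fits* $g$ on a set of arms $\mathcal S$ if $|f-g|\le\xi$ on $\mathcal S$. We call $\mathcal S$ a *certificate* for $g$ if every $f\in\mathcal F_C$ that fits $g$ on $\mathcal S$ satisfies $\|f-g\|_\infty\le\Lambda\xi$. This includes the case in which no model fits. A certificate can be found by exhaustive search, without pulling any arm.

**Algorithm details.** The algorithm keeps a finite set of candidate models and tests their pointwise median.

> **Algorithm 1: LinSEM-Halving.** Input: accuracy $\alpha\in(0,1)$ and error probability $\beta$.
> 1. Set $\xi=\alpha/\Lambda$. Let $\mathcal V\subseteq\mathcal F_C$ be a smallest $(\xi/3)$-net of $\mathcal F_C$ in $\|\cdot\|_\infty$.
> 2. For every arm $a$, let $g(a)$ be a median of $(f(a))_{f\in\mathcal V}$.
> 3. Find a smallest certificate $\mathcal S$ for $g$. Measure its arms to accuracy $\xi/3$, obtaining $\hat\mu$.
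> 4. If $|g-\hat\mu|\le2\xi/3$ on $\mathcal S$, return $g$.
> 5. Delete from $\mathcal V$ every $f$ with $|f-\hat\mu|>2\xi/3$ somewhere on $\mathcal S$. Return $0$ if $\mathcal V$ is empty, and otherwise go to step 2.

**Regret analysis.** The main task is to bound the size of certificates. We use three tools.

The first tool removes redundant interventions from an arm. Let $\phi$ be a scalar or vector function on the subsets of $s$, where $|s|<N$. A *pruning* of $s$ for $\phi$ is a set $b\subseteq s$ that maximizes $(1-1/N)^{|b|}\|\phi(b)\|$. Comparing $b$ with $s$, and with the subsets of $b$, gives
$$\|\phi(b)\|\ge\tfrac13\|\phi(s)\|,\qquad \|\phi(t)\|\le\|\phi(b)\|\ \ (t\subseteq b),\qquad \|\partial_z\phi(b)\|\ge\tfrac1N\|\phi(b)\|\ \ (z\in b). \tag{5}$$

The second tool handles an order that we do not know. A pair $(Q,t)$ *brackets* $j$ in an order if neither the predecessor nor the successor of $j$ within $Q\cup t\cup\{0,\infty\}$ lies in $t$. Suppose this holds in the order of a model $f'$. Let $u,v$ be the two neighbors of $j$ within $Q\cup\{0,\infty\}$. No element of $t$ lies between them, so Lemma 2(a) gives
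$$\Psi^{f'}_{j,Q}(t')\in\mathbb R\cdot\big(M'_{uv},\ M'_{uv}+M'_{uj}M'_{jv}\big)\qquad\text{for all }t'\subseteq t. \tag{6}$$
The vector on the right depends only on $f'$, $j$ and $Q$.

**Lemma 4.** *Let $g$ be any function, $e$ a unit vector, $j\ne k$, and $s\subseteq[N]\setminus\{j,k\}$. There is a list of at most $N^2$ pairs $(Q,t)$ of disjoint sets, with $k\in Q$, $|Q|\le3$ and $Q\cup t\subseteq s\cup k$, such that:*

*(a) every pair satisfies $|e\wedge\Psi^g_{j,Q}(t)|\ge|e\wedge\Psi^g_{j,k}(s)|/(9N^2)$;*

*(b) in every order, some pair brackets $j$.*

*Proof.* See Appendix A. ∎

The third tool recovers $e_{jk}$ from probes near a pruned arm. It applies even when that arm contains targets before $k$, in which case (4) is unavailable.

**Lemma 5.** *Let $f\in\mathcal F_C$, let $k$ be the first element of $Q$ in its order, and let $j\prec k$. Write $\Psi=\Psi^f_{j,Q}$. Let $b$ be disjoint from $Q\cup j$, let $\omega$ be a unit vector, and let $\gamma>0$. Suppose that*

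*(i) $\|\Psi(b)\|\ge\gamma$, and $\|\partial_z\Psi(b)\|\ge\gamma$ for all $z\in b$;*

*(ii) $\|\Psi(t)\|\le\Gamma$ for all $t\subseteq b$;*

*(iii) $|\omega\wedge\Psi(b\setminus D)|\le\zeta$ for all $D\subseteq b$ with $|D|\le2$.*

*Then $|\omega\wedge e_{jk}|\le24CN^2\,\Gamma\zeta/\gamma^2$.*

*Proof.* See Appendix A. ∎

**Sketch of the result.** If no small certificate exists, we can repeatedly pick a wrong model that fits the arms collected so far, and add probes that expose its error. One further model fits all of these probes. Its order sorts the errors into polynomially many types, so two errors have the same type and comparable probe norms. Lemma 5 then shows that fitting the earlier probes should have prevented the later error.

**Theorem 1.** *Every $g:2^{[N]}\to[-1,1]$ has a certificate of size at most $K$.*

*Proof.* Suppose not. Then for every set of at most $K$ arms, some $f\in\mathcal F_C$ fits $g$ on that set and has $\|f-g\|_\infty>\Lambda\xi$.

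*Step 1: Collecting probes.* Let $\ell=\lceil\log_2(1/\xi)\rceil$ and $n=N^4\ell+1$. Let $\mathcal S_0$ consist of the arms of size at most one. For $l=1,\dots,n$, choose $f_l\in\mathcal F_C$ that fits $g$ on $\mathcal S_{l-1}$ and has $\Delta_l\triangleq\|f_l-g\|_\infty>\Lambda\xi$.

Apply Lemma 3 at an arm $a$ that attains $\Delta_l$. This gives $j_l\prec k_l$ in the order of $f_l$, and the corresponding unit vector $e_l$. Apply Lemma 4 with $s=a_{\succ k_l}$. Every pair $(Q,t)$ in the resulting list satisfies
$$|e_l\wedge\Psi^g_{j_l,Q}(t)|\ge\sigma_l\triangleq\frac{\Delta_l}{36CN^4}. \tag{7}$$
Moreover, $k_l$ is the first element of $Q$ in the order of $f_l$.

For each pair, let $b$ be a pruning of $t$ for $\Psi^g_{j_l,Q}$. Form $\mathcal S_l$ by adding to $\mathcal S_{l-1}$, for each pair, the cells of this probe at $t$ and at all $b\setminus D$ with $|D|\le2$. This adds at most $16N^4$ arms. All the sets therefore have size at most $N+1+16N^4n\le K$, so the construction can be completed.

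*Step 2: Two errors of the same type.* Since $|\mathcal S_n|\le K$, some $f'\in\mathcal F_C$ fits $g$ on $\mathcal S_n$. From the $l$-th list, choose a pair $(Q_l,t_l)$ that brackets $j_l$ in the order of $f'$. Let $b_l$ be its pruning, and put $\tau_l\triangleq\|\Psi^g_{j_l,Q_l}(b_l)\|$. By (3), (5) and (7),
$$48N\xi\le\sigma_l/3\le\tau_l\le12 .$$
Thus the $\tau_l$ fall into at most $\ell$ intervals of the form $(6\cdot2^{-i},12\cdot2^{-i}]$. There are at most $N^4$ choices of $(j_l,Q_l)$. So some $l'<l$ share both the pair $(j,Q)$ and the interval.

Write $f,e,t,\Delta,\sigma$ for the objects with the later index $l$. Write $b=b_{l'}$ and $\tau=\tau_{l'}$, and drop the subscripts $j,Q$ from $\Psi$. By (5) and (7),
$$\sigma\le\|\Psi^g(t)\|\le3\tau_l\le6\tau. \tag{8}$$
By (6), there is a single unit vector $\omega$ such that $\omega\wedge\Psi^{f'}$ vanishes at $t$ and at every subset of $b$. Since $f'$ fits $g$ on the cell at $t$, we have $|\omega\wedge\Psi^g(t)|\le12\xi$. Decomposing $\Psi^g(t)$ along $\omega$ and its normal gives
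$$\sigma\le|e\wedge\Psi^g(t)|\le6\tau\,|\omega\wedge e|+12\xi. \tag{9}$$

*Step 3: The earlier probes constrain the later model.* Both $f$ and $f'$ fit $g$ on the cells at $b\setminus D$ for $|D|\le2$. We check the conditions of Lemma 5 for $f$.

- By (3) and (5), $\|\Psi^f(b)\|\ge\tau-12\xi$ and $\|\partial_z\Psi^f(b)\|\ge\tau/N-24\xi$ for $z\in b$. Since $\tau\ge48N\xi$, condition (i) holds with $\gamma=\tau/(2N)$.
- The number $\Delta$ bounds $|f-g|$ on *all* arms. So (3) and (5) give $\|\Psi^f(t')\|\le\tau+12\Delta$ for $t'\subseteq b$. By (8), $\Delta\le216CN^4\tau$. Hence (ii) holds with $\Gamma=2600CN^4\tau$.
- Comparing $f$ with $f'$ through (3) gives (iii) with $\zeta=24\xi$.

Lemma 5 yields $|\omega\wedge e|\le6\cdot10^6\,C^2N^8\xi/\tau$. Substituting into (9) gives $\sigma\le4\cdot10^7\,C^2N^8\xi$. Therefore
$$\Delta=36CN^4\sigma<2^{31}C^3N^{12}\xi=\Lambda\xi,$$
which contradicts the choice of $f_l$. ∎

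We can now prove the main result.

**Theorem 2.** *Under Assumptions 1 and 2, LinSEM-Halving uses $\tilde{\mathcal O}(C^6N^{34}/\alpha^2)$ pulls. With probability at least $1-\beta$, it returns $g$ with*
$$\max_{a\subseteq[N]}|g(a)-\mu(a)|\le\alpha .$$
*For suitable $\alpha$ and $\beta$, running it and then playing a maximizer of $g$ gives*
$$\mathbb E[R(T)]=\tilde{\mathcal O}\big(C^2N^{34/3}\,T^{2/3}\big).$$

*Proof.* We first bound the net. For two models with the same order, telescoping the product along each path gives
$$f(a)-f'(a)=\sum_{u\prec v}G_{0u}(a)\,(M_{uv}-M'_{uv})\,G'_{v\infty}(a).$$
Here $u\in a\cup0$, $v\in a\cup\infty$, and $G_{00}=G'_{\infty\infty}=1$. There are at most $2N^2$ terms. By Lemma 2(c), all weights lie in $[-2C,2C]$, and $\|f-f'\|_\infty\le4CN^2\max|M_{uv}-M'_{uv}|$. For each of the $N!$ orders, divide the weights into cubes of side $\xi/(12CN^2)$, and keep one model from each cube that meets $\mathcal F_C$. This shows that initially $\log|\mathcal V|=\mathcal O(N^2\log(CN/\xi))$.

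If step 4 fails at an arm, at least half of $\mathcal V$ lies at or beyond the median there, and step 5 deletes those models. Hence there are at most $1+\log_2|\mathcal V|$ iterations. By Theorem 1, each makes at most $K$ measurements, and each measurement uses $\tilde{\mathcal O}(\Lambda^2/\alpha^2)$ pulls. This proves the sample bound.

Suppose all measurements are accurate. By Lemma 1, some element of the net is within $\xi/3$ of $\mu$, and it is never deleted. So the algorithm stops in step 4. At that point $\mu$ fits $g$ on a certificate, and hence $\|g-\mu\|_\infty\le\Lambda\xi=\alpha$.

Finally, take $\beta=1/T$. If at most $n_0$ pulls are spent on estimation, the expected regret is at most $2n_0+2\alpha T+2$. Choose $\alpha=(C^6N^{34}/T)^{1/3}$. If this value is at least 1, the claimed bound is trivial. ∎

## 5 LinSEM-Suffix Algorithm

Suppose now that the learner knows the order $\prec$ induced on the targets by a topological order of $\mathcal G$. It can then form the probes of Lemma 3 directly.

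> **Algorithm 2: LinSEM-Suffix.** Set $\xi=\alpha/(48CN^2)$. All measurements have accuracy $\xi/2$. Let $\mathcal V$ denote the models in $\mathcal F_C$ with order $\prec$ that are within $\xi/2$ of every measurement so far.
> 1. Measure the arms of size at most one.
> 2. Repeat at most $N\lceil\log_2(C/\xi)\rceil$ times: if two members of $\mathcal V$ differ by more than $\alpha$ at some arm $a$, measure the cells of $\Psi_{j,k}(a_{\succ k})$ for all $k\in a$ and all $j\in[N]$ with $j\prec k$.
> 3. Return any member of $\mathcal V$, or $0$ if there is none.

**Theorem 3.** *Under Assumptions 1 and 2, LinSEM-Suffix uses $\tilde{\mathcal O}(C^2N^7/\alpha^2)$ pulls. With probability at least $1-\beta$, it returns $g$ with $\|g-\mu\|_\infty\le\alpha$. For suitable $\alpha$ and $\beta$, committing to a maximizer of $g$ gives $\mathbb E[R(T)]=\tilde{\mathcal O}(N^{7/3}(CT)^{2/3})$.*

*Proof.* Each repetition makes at most $2N^2$ measurements, which gives the sample bound. Suppose all measurements are accurate. Then $\mu\in\mathcal V$, and every $f\in\mathcal V$ is within $\xi$ of $\mu$ on the measured arms.

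Whenever step 2 finds an arm $a$, some $f\in\mathcal V$ has $|f(a)-\mu(a)|>\alpha/2$. Lemma 3 gives $j\prec k$ in $a$ such that $|e\wedge\Psi^\mu_{j,k}(s)|>6\xi$, where $s=a_{\succ k}$ and $e$ is the vector $e_{jk}$ of $f$. Charge this repetition to $k$.

By (4) applied to $\mu$, we have $\Psi^\mu_{j,k}(s)=\partial_k\mu(s)\,z$, where $z$ does not depend on $s$ and $\|z\|\le\sqrt2C$. Thus $|\partial_k\mu(s)|\ge4\xi/C$. Let $s'$ be the suffix from an earlier repetition charged to $k$. The cell of $\Psi_{j,k}(s')$ has been measured, so (3) and (4) give
$$|e\wedge\Psi^\mu_{j,k}(s')|=|e\wedge\Psi^{\mu-f}_{j,k}(s')|\le3\xi .$$
Hence $|\partial_k\mu(s)|>2|\partial_k\mu(s')|$. Since $|\partial_k\mu|\le2$, each $k$ can be charged at most $\log_2(C/\xi)$ times. So at the end no two members of $\mathcal V$ differ by more than $\alpha$. The regret bound follows as in Theorem 2, with $\alpha=(C^2N^7/T)^{1/3}$. ∎

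### 5.1 LinSEM-Climb Algorithm

Algorithms 1 and 2 are not computationally efficient, and Remark 1 shows that this is unavoidable unless $\mathrm{NP}=\mathrm{RP}$. A stronger condition allows an efficient algorithm that needs no knowledge of the graph.

**Assumption 3 (Stable own effects).** For each $i$, either $\delta_i\equiv0$, or $0<\delta_i(a)/\delta_i(a')\le C$ for all $a,a'$.

The algorithm combines local search with successive elimination (Even-Dar et al., 2006).

> **Algorithm 3: LinSEM-Climb.** Put $c_n=2\sqrt{\log(2NT^3)/n}$ and start at $a=\emptyset$. A stage begins with fresh samples and with all $N$ neighbors $a\triangle z$ active. In sweep $n=1,2,\dots$ of the stage:
> 1. Pull $a$ and each active neighbor once. Let $\hat D_z$ be the difference between the sample means of $a\triangle z$ and $a$.
> 2. Deactivate the neighbors with $\hat D_z<-c_n$.
> 3. If the largest active $\hat D_z$ is at least $3c_n$, move to that neighbor and begin a new stage.

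**Theorem 4.** *Under Assumptions 1 and 3, LinSEM-Climb has $\mathbb E[R(T)]=\tilde{\mathcal O}(C^{3/2}N^2\sqrt T)$.*

*Proof.* Let $a^*$ be optimal, $D_z=\mu(a\triangle z)-\mu(a)$, and $\gamma=\max\{0,\max_zD_z\}$. Lemma 2(a) and (b) give an analogue of the performance difference identity of Kakade and Langford (2002):
$$\mu(a^*)-\mu(a)=\sum_{z\in a^*\triangle a}\frac{G_{0z}(a^*)}{G_{0z}(a)}\,D_z\le CN\gamma. \tag{10}$$
By a union bound over stages, neighbors and sweeps, $|\hat D_z-D_z|\le c_n$ holds throughout with probability at least $1-1/T$. We work on this event, since its complement adds at most 2 to the expected regret.

An improving neighbor is never deactivated. So a move gains at least $\max\{2c_n,\gamma-2c_n\}\ge\gamma/2$. By (10), it multiplies the optimality gap by at most $1-1/(2CN)$. A move also requires a gap of at least $2c_T$. Hence there are $\mathcal O(CN\log(2T))$ stages.

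If a stage reaches sweep $n+1$, then $\gamma<4c_n$, and every active neighbor has $D_z\ge-2c_n$. Each pull in that sweep therefore costs at most $(4CN+2)c_n$. So an arm pulled $n$ times within a stage costs $\tilde{\mathcal O}(CN\sqrt n)$ in that stage. There are $\tilde{\mathcal O}(CN^2)$ pairs of a stage and an arm, and the Cauchy–Schwarz inequality completes the proof. ∎

## 6 Lower Bounds

**Theorem 5.** *For every $N\ge2$ there is a graph with $2N+2$ nodes and in-degree at most 4 with the following property. For all $C\ge1$ and $T\ge1$, and every learner that knows the graph and observes only rewards, some SEM on this graph satisfies Assumptions 1 and 2 and forces*
$$\mathbb E[R(T)]\ge\tfrac1{16}\min\big\{T,\ (CT)^{2/3},\ \sqrt{2^NT}\big\}.$$
*Its noises are independent Gaussians with variance at least $1/N$, and their laws do not depend on the arm.*

*Sketch of the proof.* A chain passes a signal to the reward only under a secret combination of interventions. A helper node gives every target an own effect, so that Assumption 2 holds, but keeping the helper active is costly. The learner must either pay for weak hints or search all combinations. This trade-off follows the lower bound of Hao et al. (2020) for sparse linear bandits. The full proof is in Appendix B.

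Ignoring the structure gives regret $\mathcal O(\sqrt{2^NT})$ (Lattimore and Szepesvári, 2020, Chapter 9). Together with Theorem 3, this determines the minimax regret for a known order up to a factor $\tilde{\mathcal O}(N^{7/3})$, for all $C$ and $T$.

Taking $T=2^N$ and $C=1$ rules out every bound $\mathrm{poly}(N,C)\,T^c$ with $c<2/3$. Taking $C$ large shows that, without Assumption 2, the worst-case regret is linear for all $T\le2^N$.

**Remark 1.** Planning is NP-hard already for $C=3$. Given a directed graph with $m$ arcs, create a target with mean $x_u=2a_u-1$ for each vertex. Create a target with mean $(2a_{uv}-1)(x_u-x_v+1)$ for each arc $(u,v)$. Let $Y$ be the sum of the arc variables divided by $3m$. Then $\max_a\mu(a)=(m+2\kappa)/(3m)$, where $\kappa$ is the size of a maximum directed cut. Every suboptimal arm loses at least $2/(3m)$. A polynomial-time learner with regret $\mathrm{poly}(N)\,T^c$, for any $c<1$, would therefore imply $\mathrm{NP}=\mathrm{RP}$.

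## 7 Discussion

**Background.** Earlier guarantees for linear causal bandits use two resources together: modular mechanisms and observations of the internal variables.

**Contributions.** The results above separate these resources. Under Assumption 2, modularity alone removes the exponential dependence on $N$, even when the graph is unknown and every internal variable is hidden. Among regret bounds polynomial in $N$ and $C$, the best exponent of $T$ is exactly $2/3$.

**Future directions.** For an unknown graph, Theorems 2 and 5 differ by a large power of $N$ and by a factor $C^{4/3}$. We do not know whether ignorance of the order has any polynomial cost. Our arguments also use acyclicity, and the case of feedback cycles is not settled here.

## Appendix A: Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Call $|e\wedge\Psi^g_{j,Q}(t)|$ the value of the pair $(Q,t)$. To *expand* a pair, take a pruning $t'$ of $t$ for the scalar function $e\wedge\Psi^g_{j,Q}$. The children of the pair are $(Q,t')$ and the pairs $(Q\cup z,\,t'\setminus z)$ for $z\in t'$. There are at most $N$ children. Since $\Psi^g_{j,Q\cup z}(t'\setminus z)=\partial_z\Psi^g_{j,Q}(t')$, (5) shows that each child retains at least a fraction $1/(3N)$ of the value.

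Let the list consist of the grandchildren of $(\{k\},s)$. This gives (a) and the conditions on the sets.

For (b), fix an order. In the first expansion, consider the successor $z$ of $j$ within $Q\cup t'\cup\infty$. Choose the child that moves $z$ into $Q$ if $z\in t'$, and otherwise choose $(Q,t')$. In the second expansion, do the same with the predecessor of $j$ within $Q\cup t'\cup0$. An expansion only enlarges $Q$ and only shrinks $Q\cup t$, so the successor does not change. The chosen grandchild brackets $j$. ∎

**Proof of Lemma 5.** Put $p=b_{\prec k}$ and $q=b_{\succ k}$. Split $p$ into $p_1=b_{\prec j}$ and $p_2=p\setminus p_1$. By Lemma 2(a), there is a scalar $W$ such that
$$\Psi(t\cup q)=W\,\big(G_{0k}(t),\ G_{0k}(t\cup j)\big)\qquad\text{for all }t\subseteq p .$$
For $u\in p_1$ and $v\in p_2$, it follows that
$$\partial_u\Psi(b)=W\,G_{0u}(p)\,\big(G_{uk}(p),\,G_{uk}(p\cup j)\big), \tag{11}$$
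$$\partial_v\Psi(b)=W\,G_{vk}(p)\,\big(G_{0v}(p),\,G_{0v}(p\cup j)\big). \tag{12}$$
By (i), the numbers $W$, $G_{0u}(p)$ and $G_{vk}(p)$ are nonzero. Define $c_u\triangleq1/G_{0u}(p)$ and $c_v\triangleq M_{vk}/G_{vk}(p)$.

*Step 1: An interpolation formula.* For $t\subseteq p_2\cup j$, apply Lemma 2(b) to the ordered pair of arms $(t,\,p_1\cup t)$. Since $G_{0u}(t)=1$ for $u\in p_1$,
$$G_{0k}(t)=G_{0k}(p_1\cup t)-\sum_{u\in p_1}G_{uk}(p_1\cup t)=\Big(1-\sum_{u\in p_1}c_u\partial_u\Big)G_{0k}(p_1\cup t).$$
For $t\subseteq\{j\}$, apply it to $(p_2\cup t,\,t)$. Since $G_{vk}(t)=M_{vk}$ for $v\in p_2$,
$$G_{0k}(t)=G_{0k}(p_2\cup t)-\sum_{v\in p_2}G_{0v}(p_2\cup t)M_{vk}=\Big(1-\sum_{v\in p_2}c_v\partial_v\Big)G_{0k}(p_2\cup t).$$
The last expression uses only values of $G_{0k}$ at subsets of $p_2\cup j$. Substitute the first identity for each of them and multiply by $W$. This gives
$$W\,(1,1+M_{jk})=\Big(1-\sum_{u\in p_1}c_u\partial_u\Big)\Big(1-\sum_{v\in p_2}c_v\partial_v\Big)\Psi(b). \tag{13}$$

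*Step 2: The coefficients.* By (11), (i) and Lemma 2(c), $|c_u|\le3C|W|/\gamma$. Also $\gamma\le\|\Psi(b)\|\le\sqrt2C|W|$. Hence
$$1+\sum_{u\in p_1}|c_u|\le3CN|W|/\gamma .$$
By (12), $c_v\,\partial_v\Psi(b)=\partial_v\Psi(b_{\prec v}\cup q)$. The right side has norm at most $2\Gamma$ by (ii), so $|c_v|\le2\Gamma/\gamma$. Since $\gamma\le\Gamma$,
$$1+\sum_{v\in p_2}|c_v|\le2N\Gamma/\gamma .$$

*Step 3: Conclusion.* By (iii), $|\omega\wedge\partial_D\Psi(b)|\le4\zeta$ for all $D\subseteq b$ with $|D|\le2$. Taking the wedge product of $\omega$ with (13) gives
$$|W|\,\|(1,1+M_{jk})\|\,|\omega\wedge e_{jk}|\le24CN^2\,|W|\,\Gamma\zeta/\gamma^2 .$$
Divide by $|W|$ and use $\|(1,1+M_{jk})\|\ge1$. ∎

## Appendix B: Proof of Theorem 5

**Construction.** Put $n=N-1$, $v=1/N$, and
$$\theta\triangleq\tfrac14\min\big\{1,\ (C^2/T)^{1/3},\ \sqrt{2^N/T}\big\}.$$
Fix a secret $s\subseteq[n]$. The targets are $X_1,\dots,X_n$ and a helper $H$, which has label $N$. The roots are independent, with
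$$H\sim\mathcal N(1-a_N,v),\quad H'\sim\mathcal N(0,v),\quad X_0\sim\mathcal N\big(1,(1+2/C^2)v\big),\quad Z_j\sim\mathcal N(0,jv)\ \ (j\in[n]).$$
With independent $\epsilon_j\sim\mathcal N(0,v)$ and signs $\kappa_j\in\{\pm1\}$ chosen below, set
$$X_j=\begin{cases}X_{j-1}+\epsilon_j,&a_j=s_j,\\ Z_j+\kappa_j(H+H')/C+\epsilon_j,&a_j\ne s_j,\end{cases}\qquad Y=\theta X_n-\tfrac12(H-H')+\epsilon_Y .$$
The graph does not depend on $s$.

By induction, $X_j$ has variance $(j+1+2/C^2)v$ under every arm and is independent of $H-H'$. So the variance of $Y-\epsilon_Y$ does not depend on the arm, and it is at most $2\theta^2+1/4\le3/8$. Choose the independent centered Gaussian $\epsilon_Y$ so that $Y$ has variance 1. Then $Y\sim\mathcal N(\mu_s(a),1)$, where
$$\mu_s(a)=\theta\,x_n(a)-\tfrac12(1-a_N).$$
The mean $x_j(a)$ equals 1 if $a$ and $s$ agree on $[j]$, and otherwise equals $\pm(1-a_N)/C$. Hence Assumption 1 holds.

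Choose $\kappa_j=-\operatorname{sign}x_{j-1}(\emptyset)$ recursively. For $j\in[n]$,
$$|\delta_j(a)|=|x_{j-1}(a)-\kappa_j(1-a_N)/C| .$$
This is at most 2 for every arm and at least $2/C$ at $a=\emptyset$. Also $\delta_N\equiv-1$. Hence Assumption 2 holds.

Replacing $\theta$ by 0 in the equation for $Y$, and adjusting $\epsilon_Y$, gives a reference instance with rewards $\mathcal N(-\frac12(1-a_N),1)$. It also satisfies both assumptions.

**Regret.** Suppose a learner has expected regret below $\theta T/4$ on all these instances. Let $\mathbb P_0$ and $\mathbb P_s$ be the laws of its history under the reference instance and under the secret $s$. Let $T_H$ count the rounds with $N\notin a$, and let $T_s$ count the rounds with $a\cap[n]=s$.

The regret on the reference instance is $T_H/2$, so $\mathbb E_0T_H\le\theta T/2$. Choose $s$ with $\mathbb E_0T_s\le T/2^n$. The chain rule for relative entropy gives
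$$\mathrm{D}_{\rm KL}(\mathbb P_0\,\|\,\mathbb P_s)\le\frac{\theta^2}2\Big(\mathbb E_0T_s+\frac{\mathbb E_0T_H}{C^2}\Big)\le\frac{\theta^2T}{2^N}+\frac{\theta^3T}{4C^2}\le\frac1{16}+\frac1{256}<\frac18 .$$
By Pinsker's inequality, $\mathbb E_sT_s\le T/2^n+T/4\le3T/4$.

Under the secret $s$, the arm $s\cup N$ has mean $\theta$, and every arm with $a\cap[n]\ne s$ has mean at most 0. The expected regret is therefore at least $\theta T/4$, a contradiction. Substituting the value of $\theta$ proves the theorem. ∎
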